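# Approximating the Conditional Distribution of Post-Model-Selection Estimators Uniformly Over the Entire Parameter Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a normal linear regression with $n$ observations and $P$ regressors, in which a nested submodel is chosen by a sequence of $t$-tests. Leeb and Pötscher (2000) showed that the density of the resulting estimator, given the chosen model, is asymptotically $L_1$-close to the excised normal density that arises when the variance is known. Their result is uniform over bounded sets of regression parameters (with the variance bounded away from zero), holds for fixed $P$, and has no rate. We show that the restriction on the parameters cannot be dropped for any proper submodel, and we construct an approximation that needs no such restriction. It is the density produced by a single known-variance test with a modified critical value and with Gaussian noise added to the test statistic. For fixed $P$ and fixed critical values, its worst-case error over all parameters has exact order $1/n$, for every design of full rank. For critical values in a compact subset of $(0,\infty)$ and $n-P$ above a constant, we find the order of the worst-case error in every dimension. No other choice of critical value and noise level improves this order, and the error vanishes whenever $(n-P)/\log n\to\infty$. Under the same conditions we also find the order of the worst-case error of the known-variance approximation, as a function of the omitted coefficients.

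*Mathematics Subject Classification:* 62E15, 62E17, 62F12, 62J05. *JEL Classification:* C20.

## 1 Introduction

When the same data are used to choose a regression model and to fit it, the least-squares estimator in general loses its normal distribution. Large-sample descriptions of this effect go back to Sen (1979) and Pötscher (1991). The limits obtained there are not attained uniformly in the parameters, so they can be misleading at any sample size. One therefore wants an approximation that is simple and whose accuracy does not depend on where the true parameter lies.

Leeb and Pötscher (2000), henceforth LP, studied this problem for general-to-specific testing in the normal linear model. They derived the density $f$ of the post-model-selection estimator conditional on the selection of the first $p$ out of $P$ regressors. Their main result, Theorem 4.2, compares $f$ with its known-variance counterpart $f^*$, which is a normal density with a slab excised. It states that $\|f-f^*\|_1\to0$ uniformly over $\theta$ in a bounded set and $\sigma\ge\sigma_*>0$, provided that $X'X/n$ has a non-singular limit. Leeb (2005) extended the known-variance approximation to linear predictors, and Leeb (2006) treated their unconditional distribution.[^1] For the unconditional distribution of thresholding estimators in growing dimension, the effect of estimating the variance was studied by Pötscher and Schneider (2011).

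The theorem of LP leaves three questions open:

- Is there a simple approximation to $f$ that is uniform over the whole parameter space? Footnote 5 of LP raises the possibility that $f^*$ itself is one.
- How large is the approximation error?
- What happens if the number of regressors or the critical values grow with $n$?

We show that $f^*$ is not uniformly valid. If $p<P$, the supremum of $\|f-f^*\|_1$ equals its largest possible value, 2, at every sample size (Proposition 4.3). Excising a different set does not restore uniformity either (Corollary 4.5). The reason is that conditioning on the non-rejection of the tests $p+1,\dots,P$ pushes $\hat\sigma$ upwards. This moves the edge of the excised slab. Once the edge is far in the tail of the normal density, even the small fluctuations of $\hat\sigma$ affect the shape of $f$.

Our main result, Theorem 4.1, shows that two scalars account for both effects. We replace the sequence of $t$-tests by one known-variance test, with critical value $a$ and with independent $N(0,b^2)$ noise added to the statistic. For a choice of $(a,b)$ obtained from one monotone equation, the resulting density $f^\dagger$ satisfies

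$$\sup_{\theta\in\mathbf R^P}\|f-f^\dagger\|_1\asymp\min\left\{1,\ \frac1m+\frac1{\sqrt m}\min\left(\frac lm,\sqrt{\log\Big(1+\frac lm\Big)}\right)\right\},\qquad m=n-P,\quad l=P-p .$$

This holds for every design of full rank and every $\sigma$, provided that the critical values lie in a compact subset of $(0,\infty)$ and $m$ exceeds a constant. No other choice of $(a,b)$ gives a smaller order. The upper bound is also proved for diverging critical values. For fixed $P$ and fixed critical values the order is $1/n$, whereas the error of $f^*$ has order $n^{-1/2}$ even at $\theta=0$.

The functional form of $f^\dagger$ is not new. It describes selection with deliberately added noise in Tian and Taylor (2018), and it appears as the known-variance conditional density of a linear predictor in Leeb (2005, 2006). Probit approximations to selection probabilities are fitted by simulation in Markovic, Taylor and Taylor (2019). Our proof is a Laplace approximation. Controlling such an approximation by a standardized third derivative is a familiar idea, cf. Dehaene (2019), Spokoiny (2022) and Katsevich (2023), and bounding the third derivative by the second follows Bach (2010). What is needed here is such control for all parameter values at once, together with matching lower bounds.

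Section 2 fixes notation. Section 3 recalls the exact density and defines $f^\dagger$. Section 4 states the results and derives the limit laws along arbitrary parameter sequences. Remarks follow in Section 5 and conclusions in Section 6. The proofs are in the appendices.

[^1]: Statement numbers refer to the 2000 version of LP. We have not compared the parameter sets admitted in its 2003 journal version, or in Leeb (2005), with those of the 2000 version. We therefore claim no priority for the bare observation that these sets may expand with $n$. By Proposition 4.3, no theorem on $\|f-f^*\|_1$ with $p<P$ can cover the whole parameter space.

## 2 The Model and the Selection Procedure

Let $Y=X\theta+\epsilon$, where $\epsilon\sim N(0,\sigma^2I_n)$ and the non-random $n\times P$ matrix $X$ has rank $P<n$. Nothing else is assumed about $X$ unless stated. We follow the notation of LP. Thus $X[p]$ consists of the first $p$ columns of $X$, and $\theta[p]$ and $\theta[\neg p]$ consist of the first $p$ and the last $P-p$ components of $\theta$.

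Let $\hat\theta(p)$ be the least-squares estimator based on $X[p]$ and let $\mu_n(p)$ be its mean. Let $\phi_{n,p}$ be the normal density of $\sqrt n(\hat\theta(p)-\mu_n(p))$, and let $\sigma\xi_{n,p}$ be the standard deviation of the last component of this vector. With $\hat\sigma^2$ the unbiased variance estimator from the full model, put

$$T_j^*=\frac{\sqrt n\,\hat\theta_j(j)}{\sigma\xi_{n,j}},\qquad W=\frac{\hat\sigma}{\sigma},\qquad T_j=\frac{T_j^*}{W}.$$

Given critical values $c_j>0$, the selected order $\hat p$ is the largest $j$ with $|T_j|\ge c_j$, and it is zero if there is none. The post-model-selection estimator $\tilde\theta$ is $\hat\theta(\hat p)$ padded with zeros.

Write $X=OC$, where $O$ has orthonormal columns and $C$ is upper triangular with positive diagonal. Then $(T_1^*,\dots,T_P^*)'=O'Y/\sigma$. This vector is independent of $W$ and has distribution $N(\tau,I_P)$, where

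$$\tau=C\theta/\sigma. \tag{1}$$

As $\theta$ varies, $\tau$ ranges over all of $\mathbf R^P$. Moreover, $\tau[\neg p]$ does not involve $\theta[p]$, while $\tau_p$ can be given any value by the choice of $\theta_p$.

Throughout, $1\le p\le P$ and

$$m=n-P,\qquad l=P-p,\qquad c=c_p,\qquad u(t)=\tau_p+\frac{t_p}{\sigma\xi_{n,p}}\quad(t\in\mathbf R^p).$$

The standard normal cdf and density are $\Phi$ and $\phi$. We write $\Delta(x,y)=\Phi(x+y)-\Phi(x-y)$ and $x_+=\max(x,0)$. The relation $A\asymp B$ means that $A/B$ lies between two positive constants.

## 3 Finite-Sample Distributions

### 3.1 The Exact Conditional Density

Let $f=f_{n,\theta,\sigma}(\cdot\,|\,p)$ be the density of $\sqrt n(\hat\theta(p)-\mu_n(p))$ given $\hat p=p$. Define

$$L(s)=(m-1)\log s-\frac{ms^2}2+\sum_{j=p+1}^P\log\Delta(\tau_j,c_js)\qquad(s>0). \tag{2}$$

Given that the tests $p+1,\dots,P$ do not reject, $W$ has a density proportional to $e^{L}$. The estimator $\hat\theta(p)$ is independent of $(W,T^*_{p+1},\dots,T_P^*)$, and the $p$-th test rejects when $W\le|T_p^*|/c$. Hence

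$$f(t)=\phi_{n,p}(t)\Lambda(u(t)),\qquad \Lambda(u)=\frac{\int_0^{|u|/c}e^{L(s)}ds}{\int_0^\infty(1-\Delta(\tau_p,cs))e^{L(s)}ds}. \tag{3}$$

This is formula (23)–(24) of LP.

### 3.2 The Approximating Density

Let $\zeta$ be standard normal and independent of the data. For $a>0$ and $b\ge0$, let $g_{a,b}$ be the density of $\sqrt n(\hat\theta(p)-\mu_n(p))$ given $|T_p^*+b\zeta|\ge a$. For $b>0$,

$$g_{a,b}(t)=\phi_{n,p}(t)\,\frac{\Phi\big((u(t)-a)/b\big)+\Phi\big((-u(t)-a)/b\big)}{1-\Delta\big(\tau_p/\sqrt{1+b^2},\,a/\sqrt{1+b^2}\big)}. \tag{4}$$

For $b=0$ the numerator of the fraction becomes $\mathbf 1\{|u(t)|\ge a\}$. The known-variance density of LP is $f^*=g_{c,0}$.

Suppose $m\ge2$. By Lemma A.1 we have $L''\le-m$, and $L'$ decreases from $\infty$ to $-\infty$. The equation

$$L'(s)=c\,(cs-|\tau_p|)_+ \tag{5}$$

therefore has exactly one positive solution $s_0$. Put

$$y_0=cs_0,\qquad d=(y_0-|\tau_p|)_+,\qquad \omega=(-L''(s_0))^{-1/2},\qquad b_0=c\omega,\qquad a_0=y_0+b_0^2d, \tag{6}$$

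and define

$$f^\dagger=g_{a_0,b_0}.$$

Here $s_0$ is the value of $W$ at the joint mode of $(T_p^*,W)$ given $\hat p=p$. The density $f^\dagger$ results from replacing $L$ by its quadratic Taylor polynomial at $s_0$. The $l$ preceding tests enter $f^\dagger$ only through $a_0$ and $b_0$.

## 4 Approximation Results for Conditional Distributions

We use the condition

$$\underline c\le c_j\le\bar c\quad(p\le j\le P),\qquad\text{where }\underline c>0\text{ and }\bar c\ge1, \tag{7}$$

and the increasing function $\Psi(\lambda)=\min\{\lambda,\sqrt{\log(1+\lambda)}\}$, $\lambda\ge0$.

### 4.1 Closeness of $f$ and $f^\dagger$ Over the Entire Parameter Space

**Theorem 4.1** *Suppose that $m\ge2$ and that (7) holds.*

*(a) There is a constant $K$, depending only on $\underline c$, such that*

$$\sup_{\theta\in\mathbf R^P}\sup_{\sigma>0}\|f-f^\dagger\|_1\le K\left\{\frac{\bar c^2}m+\frac{\bar c}{\sqrt m}\,\Psi\Big(\frac{l\bar c^2}m\Big)\right\}. \tag{8}$$

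*(b) Let $e(m,l)=\min\{1,\ m^{-1}+m^{-1/2}\Psi(l/m)\}$. There are positive constants $k$, $K$ and $m_0$, depending only on $\underline c$ and $\bar c$, such that for $m\ge m_0$ and every $\sigma>0$*

$$k\,e(m,l)\le\sup_{\theta\in\mathbf R^P}\ \inf_{a>0,\,b\ge0}\|f-g_{a,b}\|_1\le\sup_{\theta\in\mathbf R^P}\|f-f^\dagger\|_1\le K\,e(m,l). \tag{9}$$

The constants do not depend on $n$, $P$, $p$ or $X$. The order in (9) is $1/m$ for $l\le\sqrt m$, and it is $l/m^{3/2}$ for $\sqrt m\le l\le m$. For $l\ge m$ it is $(\log(1+l/m)/m)^{1/2}$, capped at one. Since $\log(1+l/m)\le\log(1+l)\le\log(1+l/m)+\log m$, we obtain the following.

**Corollary 4.2** *Let $P$, $p$, $X$ and the critical values depend on $n$. Suppose that $n-P\to\infty$ and that (7) holds with fixed $\underline c$ and $\bar c$. Then $\sup_{\theta,\sigma}\|f-f^\dagger\|_1\to0$ if and only if*

$$\frac{\log(1+P-p)}{n-P}\to0 .$$

*If this condition fails, no parameter-dependent choice of $(a,b)$ gives uniform convergence. The condition holds whenever $(n-P)/\log n\to\infty$.*

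Part (a) of the theorem also covers consistent selection procedures. For example, if $c_j=\sqrt{\log n}$, the right side of (8) is $O(n^{-1}\log n)$ for fixed $P$. It is $O((n^{-1}\log n\,\log\log n)^{1/2})$ uniformly in $P\le n/2$.

### 4.2 The Range of Validity of Excised Normal Approximations

We first answer the question in footnote 5 of LP.

**Proposition 4.3** *If $p<P$, then $\sup_{\theta\in\mathbf R^P}\|f-f^*\|_1=2$ for all $n>P$, all $X$ and $\sigma$, and all positive critical values.*

The accuracy of $f^*$ is governed by

$$\rho=\sum_{j=p+1}^P(1+|\tau_j|),$$

which combines the number and the size of the omitted coefficients.

**Theorem 4.4** *Suppose that (7) holds. For $m\ge m_0$, every $\theta[\neg p]$ and every $\sigma>0$,*

$$\sup_{\theta[p]\in\mathbf R^p}\|f-f^*\|_1\asymp\min\Big\{1,\ \frac1{\sqrt m}+\frac\rho m\Big\}.$$

*The lower bound holds whenever $\tau_p=0$. The constants, including $m_0$, depend only on $\underline c$ and $\bar c$.*

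In particular, if $l$ is proportional to $m$, then $f^*$ fails even at $\theta=0$. The worst-case error of $f^\dagger$ is then of order $m^{-1/2}$.

We now return to the framework of LP. For a Borel set $B\subseteq\mathbf R^p$ of positive measure, let $g_B$ be the density proportional to $\phi_{n,p}\mathbf 1_B$. This is the most general excised version of $\phi_{n,p}$.

**Corollary 4.5** *Let $p<P$ and the critical values be fixed, and let $X'X/n$ converge to a non-singular limit. For $0\le r\le\infty$ put $\Theta(r)=\{(\theta,\sigma):\|\theta[\neg p]\|\le r\sigma\}$. Then for $n\ge n_0$*

$$\sup_{\Theta(r)}\|f-f^*\|_1\asymp\min\Big\{1,\frac{1+r}{\sqrt n}\Big\}, \tag{10}$$

$$\sup_{\Theta(r)}\inf_B\|f-g_B\|_1\asymp\min\Big\{1,\frac1{\sqrt n}+\frac rn\Big\}, \tag{11}$$

$$\sup_{\Theta(r)}\|f-f^\dagger\|_1\asymp\frac1n, \tag{12}$$

*where $n_0$ and the implied constants depend on neither $n$ nor $r$.*

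Thus $f^*$ is uniformly valid over $\Theta(r_n)$ exactly when $r_n=o(\sqrt n)$. Some excised version of $\phi_{n,p}$ is uniformly valid exactly when $r_n=o(n)$. For $f^\dagger$ there is no restriction.

### 4.3 Limit Laws Along Arbitrary Parameter Sequences

By (3), conditioning on $\hat p=p$ does not change the distribution of $\hat\theta(p)$ given $T_p^*$. It is therefore enough to describe $T_p^*$. By symmetry we may take $\tau_p\ge0$.

**Proposition 4.6** *Consider a sequence of models and parameters with $\tau_p\ge0$. Suppose that (7) holds with fixed $\underline c$ and that the right side of (8) tends to zero. Conditional on $\hat p=p$, the following hold.*

*(a) If $y_0-\tau_p\to D_+\in[-\infty,\infty)$ and $-y_0-\tau_p\to D_-\in[-\infty,0]$, then $T_p^*-\tau_p$ converges in total variation to the standard normal distribution with $(D_-,D_+)$ excised. Nothing is excised if $D_+=-\infty$.*

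*(b) If $d\to\infty$, $b_0d\to\alpha\in[0,\infty]$ and $y_0\tau_p\to\gamma\in[0,\infty]$, then*

$$\Big(\operatorname{sign}T_p^*,\ \frac{|T_p^*|-y_0}{b_0+1/d}\Big)\ \text{ converges in distribution to }\ \Big(\mathcal S,\ \frac{\mathcal E+\alpha\zeta}{1+\alpha}\Big).$$

*Here $\mathcal S$, $\mathcal E$ and $\zeta$ are independent, $\mathcal E$ is standard exponential, and the random sign $\mathcal S$ equals $1$ with probability $(1+e^{-2\gamma})^{-1}$. For $\alpha=\infty$ the second component is $\zeta$.*

Every sequence as in the proposition has a subsequence covered by (a) or (b).

As an illustration, let $P=2$, $p=1$, $X'X=nI_2$, $\sigma=1$ and $\theta=(0,r_n)'$ with $r_n\ge0$, and keep the critical values fixed. By (5) and Lemma A.1, $n(s_0-1/s_0)=c_2\sqrt n\,r_n+O(s_0)$.

If $c_2r_n/\sqrt n\to z<\infty$, the limit is an excised normal distribution whose critical value is $c_1(z+\sqrt{z^2+4})/2$ instead of $c_1$. If $r_n/\sqrt n\to\infty$, part (b) applies with $b_0d\sim c_1^2c_2r_n/n$. The limit of the standardized $|T_1^*|$ is then exponential if $r_n/n\to0$ and normal if $r_n/n\to\infty$. It is a convolution of the two if $r_n/n$ has a finite positive limit.

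## 5 Remarks and Extensions

**Remark 5.1** Measurable maps do not increase total variation distance. All upper bounds in Section 4 therefore extend to the conditional distribution of any function of $\tilde\theta$, including the linear predictors of Leeb (2005). The lower bounds need not extend.

**Remark 5.2** Only $c_p,\dots,c_P$ enter the results. If the first $p_\bullet$ regressors are exempt from testing, everything remains true for $p>p_\bullet$.

**Remark 5.3** In the framework of Corollary 4.5, the parameters at which $f^*$ breaks down make $\{\hat p=p\}$ a rare event. This explains why the unconditional result of LP, their Theorem 5.2, needs no restriction on the parameters. The gain in order from $n^{-1/2}$ to $n^{-1}$ does not depend on rarity, as the case $r=0$ shows.

**Remark 5.4** The proofs use normality of the errors and the particular estimator $\hat\sigma$. Optimality in (9) refers to the family (4) and to bounded critical values. We do not claim that the dependence of (8) on $\bar c$ is sharp. Like $f^*$, the density $f^\dagger$ involves the unknown parameters, so there is no conflict with the impossibility of estimating the conditional distribution uniformly (Leeb and Pötscher, 2006).

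## 6 Conclusion

Conditional on the selected model, estimating the error variance shifts the effective critical value and blurs the edge of the excised region. The known-variance approximation ignores both effects. It is therefore valid only when the omitted coefficients are neither too many nor too large. Allowing one scalar for each effect removes all restrictions on the parameters and on the full-rank design. For critical values in a compact range and $n-P\to\infty$, the only remaining requirement is $\log(1+P-p)=o(n-P)$.

## A Auxiliary Lemmata

The letters $K$ and $k$ denote positive constants whose values may change from one occurrence to the next. Log-concavity of $\Delta(\tau,\cdot)$ is a special case of the theorem of Prékopa (1973). We need a quantitative version. In this appendix $\tau$ is a non-negative scalar.

**Lemma A.1** *For $y>0$ let $h_\tau(y)=\frac{\partial}{\partial y}\log\Delta(\tau,y)$, $v_\tau(y)=-h_\tau'(y)$ and $x=y-\tau$. Then $h_\tau>0$ and $v_\tau>0$.*

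*(a) If $x\ge1$, then $v_\tau(y)\le12x\phi(x)$ and $-v_\tau'(y)\ge(x^2-1)\phi(x)$.*

*(b) For each $y_*>0$ there is a $K$ such that, for all $\tau\ge0$ and $y\ge y_*$,*

$$|h_\tau(y)-(\tau-y)_+|\le K,\qquad |v_\tau'(y)|\le K(1+x_+)v_\tau(y),\qquad (1+x_+)v_\tau(y)\le Ke^{-x_+^2/4}.$$

*In particular, $v_\tau$ and $v_\tau'$ are uniformly bounded on this range.*

**Proof:** We suppress arguments. Let $A=\phi(\tau-y)/\Delta$ and $B=\phi(\tau+y)/\Delta$. Then $\mu=A-B$ is the mean of the standard normal distribution truncated to $(\tau-y,\tau+y)$, so it lies in this interval. We have $h=A+B>0$ and

$$v=(A+B)^2-(\tau-y)A+(\tau+y)B=A(\mu-\tau+y)+B(\tau+y-\mu)+4AB>0 .$$

*The range $x\ge1$.* Here $\Delta>1/2$, and so $\phi(x)\le h\le4\phi(x)<1$. The numerator of $h$ equals $2\phi(y)e^{-\tau^2/2}\cosh(\tau y)$. With $w=y-\tau\tanh(\tau y)$, differentiation gives

$$v=h(h+w),\qquad v'=-v(2h+w)+hw'.$$

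Since $y\ge1$, we have $0\le w-x\le2\tau e^{-2\tau}<1$ and $0\le1-w'\le4\tau^2e^{-2\tau}<1$. Consequently

$$xh\le v\le(x+2)h,\qquad|v'|\le(x+4)v,\qquad-v'\ge(x^2-1)h .$$

This proves (a), and it proves (b) on this range.

*The range $x\le1$, $y\ge y_*$.* It suffices to show that $h+x$, $v$, $1/v$ and $v'$ are bounded. Let $H=\log\Phi$ and note that

$$\Phi(z)/\phi(z)=\int_0^\infty e^{zr-r^2/2}dr .$$

Hence $H'(z)+z$, $H''(z)+1$ and $H'''(z)$ are the first three cumulants of the density on $(0,\infty)$ proportional to the integrand. They tend to zero as $z\to-\infty$. Also $H''=-H'(H'+z)<0$. Thus $H'+z$, $H''$, $1/H''$ and $H'''$ are bounded on $(-\infty,1]$.

Now write $\log\Delta=H(x)+\log(1-\varrho)$ with $\varrho=\Phi(-y-\tau)/\Phi(y-\tau)$. Since $\Phi/\phi$ is increasing, $\varrho\le e^{-2\tau y_*}$. Since $y\le\tau+1$, the first three $y$-derivatives of $\log\varrho$ are $O(1+\tau)$. Those of $\log(1-\varrho)$ are therefore $O(\tau^3e^{-2\tau y_*})$ as $\tau\to\infty$, uniformly in $y$. This gives the required bounds for $\tau$ above a constant depending on $y_*$. The remaining pairs $(\tau,y)$ form a compact set, on which continuity and $v>0$ suffice. $\square$

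For all real $y$ define

$$S(y)=\Phi(\tau-y)+\Phi(-\tau-y),\qquad q_y(u)=\frac{\phi(u-\tau)\big(\mathbf 1\{u\ge y\}+\mathbf 1\{u\le-y\}\big)}{S(y)},\qquad\psi(y)=\frac{(y-\tau)_+^2}2 .$$

Each $q_y$ is a probability density, and $S(y)=1-\Delta(\tau,y)$.

**Lemma A.2** *With absolute constants, for all real $y$ and $y'$,*

$$S(y)\asymp\frac{e^{-\psi(y)}}{1+(y-\tau)_+},\qquad\|q_y-q_{y'}\|_1\le K|y-y'|\,(1+(y'-\tau)_+).$$

**Proof:** For $y\le\tau$ we have $1/2\le S(y)\le2$. For $y\ge\tau$ we have $\Phi(\tau-y)\le S(y)\le2\Phi(\tau-y)$. The first claim follows from the Mills ratio estimate $\Phi(-z)\asymp\phi(z)/(1+z)$, $z\ge0$. It implies $-S'(y)/S(y)\le K(1+(y-\tau)_+)$.

If $y_1<y_2$, then $S(y_1)q_{y_1}\ge S(y_2)q_{y_2}$. Therefore

$$\|q_{y_1}-q_{y_2}\|_1\le2\Big(1-\frac{S(y_2)}{S(y_1)}\Big)\le2\log\frac{S(y_1)}{S(y_2)} .$$

This gives the second claim for $|y-y'|\le1$. For $|y-y'|>1$ it is trivial. $\square$

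The next lemma is a standard sublevel estimate of van der Corput type.

**Lemma A.3** *Let $F$ be $r$ times continuously differentiable on an interval of length $\ell$, with $|F^{(r)}|\ge\eta>0$. Then $|F|\ge\eta(\ell/4^r)^r$ on some subinterval of length $\ell/4^r$.*

**Proof:** For $r=1$ we may assume that $F$ is increasing. Take the last quarter of the interval if $F\ge0$ at the midpoint, and the first quarter otherwise. For $r>1$, iterate. $\square$

## B Proof of Theorem 4.1(a)

The function $\Delta$ is even in its first argument, and the fractions in (3) and (4) are even in $u$. We may therefore assume $\tau_j\ge0$ for $j\ge p$. We use $S$, $q_y$ and $\psi$ with $\tau=\tau_p$. In this appendix, constants depend only on $\underline c$.

Assume for now that $m\ge2$ and $c^2\le m$. Then $\omega\le m^{-1/2}$ and $b_0\le1$. From (5) and $h_\tau>0$ we get $(m-1)/s_0-ms_0\le c^2s_0$, and hence

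$$s_0^2\ge\frac{m-1}{m+c^2}\ge\frac14 . \tag{13}$$

Substitute $s=s_0+\omega x$ and define

$$V(x)=L(s_0)+b_0d\,x-L(s_0+\omega x),\qquad R(x)=e^{b_0d\,x}\,\frac{S(y_0+b_0x)}{S(y_0)},$$

with $V(x)=\infty$ if $s_0+\omega x\le0$. By (5) and (6), $V$ is convex, $V(0)=V'(0)=0$ and $V''(0)=1$.

The function $J(x)=\psi(y_0+b_0x)-\psi(y_0)-b_0d\,x$ is convex. It satisfies $0\le J(x)\le x^2/2$, because $\psi'(y_0)=d$ and $\psi'$ is 1-Lipschitz. Lemma A.2 gives

$$\frac{k\,e^{-J(x)}}{1+b_0|x|}\le R(x)\le K(1+b_0|x|)e^{-J(x)}. \tag{14}$$

Let $\nu=e^{-V}R/Z$ and $\nu^\dagger=e^{-x^2/2}R/Z^\dagger$, where $Z$ and $Z^\dagger$ make these functions probability densities. The densities of $u(t)$ under $f$ and under $f^\dagger$ are

$$\int q_{y_0+b_0x}\,\nu(x)\,dx\qquad\text{and}\qquad\int q_{y_0+b_0x}\,\nu^\dagger(x)\,dx, \tag{15}$$

respectively. The first expression is (3) after the substitution. In the second, the factor $S(y_0+b_0x)$ cancels. What remains is the weight $\exp(b_0d\,x-x^2/2)$, under which $y_0+b_0x$ is $N(a_0,b_0^2)$. Integrating the two indicators against this law gives the numerator in (4).

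For densities of the form $\phi_{n,p}(t)$ times a function of $u(t)$, the $L_1$-distance equals that of the induced densities of $u(t)$. We may thus work with (15).

**Lemma B.1** *If $m\ge2$ and $c^2\le m$, then $\int\omega|x|\,\nu(x)\,dx\le Km^{-1/2}$.*

**Proof:** Let $E$ denote expectation under the density proportional to $e^{-V-J}$. Integration by parts gives $E[x(V+J)'(x)]=1$, the boundary terms vanishing because $m\ge2$. Since $V''\ge m\omega^2$ and $xJ'(x)\ge0$, it follows that $\omega^2Ex^2\le1/m$. Hence also $b_0^2Ex^2\le1$. By (14), the integral in question is at most

$$K\,\frac{E[\omega|x|(1+b_0|x|)]}{E[(1+b_0|x|)^{-1}]}.$$

The numerator is at most $2m^{-1/2}$ by the Cauchy–Schwarz inequality. The denominator is at least $1/2$ by Jensen's inequality. $\square$

**Lemma B.2** *Assume (7), $m\ge2$ and $c^2\le m$. Put*

$$\lambda=\frac{l\bar c^2}m,\qquad\eta=\frac{\bar c\,\Psi(\lambda)}{\sqrt m},\qquad\varepsilon=\frac1{\sqrt m\,s_0^3}+\eta,\qquad A=\min\Big\{\frac{\sqrt m}4,\frac1\eta\Big\},$$

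*with $1/0=\infty$. Then $k\le V''\le K$ and $|V'''|\le K\varepsilon$ on $[-A,A]$.*

**Proof:** For $s\ge1/4$ write $v_j=v_{\tau_j}(c_js)$ and $v_j'=v_{\tau_j}'(c_js)$. Then

$$\kappa(s):=-L''(s)=m+\frac{m-1}{s^2}+\sum_{j>p}c_j^2v_j,\qquad L'''(s)=\frac{2(m-1)}{s^3}-\sum_{j>p}c_j^3v_j'. \tag{16}$$

We apply Lemma A.1(b) with $y_*=\underline c/4$ in two ways. First, since $v_j'$ is bounded,

$$\sum_{j>p}c_j^3|v_j'|\le K\bar c\lambda m\le K\bar c\lambda\kappa .$$

Second, let $z=2\sqrt{\log(e+\lambda)}$. Treating the cases $c_js-\tau_j\le z$ and $c_js-\tau_j>z$ separately gives $|v_j'|\le K(zv_j+e^{-z^2/4})$. Hence

$$\sum_{j>p}c_j^3|v_j'|\le K\bar c\Big(z\kappa+\frac{\lambda m}{e+\lambda}\Big)\le K\bar cz\kappa .$$

As $\min(\lambda,z)\le K\Psi(\lambda)$, we conclude that

$$|L'''(s)|\le\big(2s^{-3}+K\bar c\,\Psi(\lambda)\big)\kappa(s).$$

For $|x|\le A$, (13) gives $s_0+\omega x\ge s_0/2\ge1/4$. Therefore $|V'''|\le K\varepsilon V''$ on $[-A,A]$. Since $\varepsilon A\le3$ and $V''(0)=1$, integration shows that $|\log V''|\le K$ on this interval. Both claims follow. $\square$

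**Proof of Theorem 4.1(a):** Put $\delta=\bar c^2/m+\eta$. An $L_1$-distance between densities is at most 2, so we may assume $\delta\le1/16$. Then $c^2\le m$, $A\ge1$ and $A^{-2}\le16\delta$.

For $|x|\le A$, Lemma B.2 and Taylor's theorem give $V(x)\ge kx^2$ and

$$|e^{-V(x)}-e^{-x^2/2}|\le K\varepsilon|x|^3e^{-kx^2}.$$

For $|x|>A$, convexity gives $V(x)\ge k|x|$. Together with (14), these bounds yield

$$\int(1+|x|)\,|e^{-V}-e^{-x^2/2}|\,R\,dx\le K(\varepsilon+A^{-2})\le K(\varepsilon+\delta).$$

In particular, $|Z-Z^\dagger|\le K(\varepsilon+\delta)$. The same bounds show that $Z$ and $Z^\dagger$ are at most $K$, and integration over $[-1,1]$ shows that both are at least $k$. Hence

$$\int(1+|x|)\,|\nu-\nu^\dagger|\,dx\le K(\varepsilon+\delta). \tag{17}$$

Let $\beta=\min\{1,b_0(1+d)\}$. By Lemma A.2 and the trivial bound 2, we have $\|q_{y_0+b_0x}-q_{y_0}\|_1\le K\beta(1+|x|)$. Since $\nu-\nu^\dagger$ integrates to zero, (15) and (17) give

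$$\|f-f^\dagger\|_1\le\int\|q_{y_0+b_0x}-q_{y_0}\|_1\,|\nu-\nu^\dagger|\,dx\le K\beta(\varepsilon+\delta)\le K\Big(\delta+\frac{\beta}{\sqrt m\,s_0^3}\Big).$$

Finally, (13) gives $\beta\le cm^{-1/2}(1+cs_0)\le3\bar c^2s_0m^{-1/2}$. The last fraction in the display is therefore at most $12\bar c^2/m\le12\delta$. $\square$

## C Remaining Proofs for Section 4

We keep the notation of Appendix B. Until the end of the proof of Corollary 4.5, constants may also depend on $\bar c$, and $m\ge m_0$. Here $m_0\ge\max\{16,4\bar c^2\}$ depends only on $\underline c$ and $\bar c$ and is increased when necessary.

If $l\le m$, then $\eta\le Km^{-1/2}$, so $A\ge1$ in Lemma B.2. Also $m\le\kappa(s_0)\le Km$ by (16). Thus

$$l\le m\quad\Longrightarrow\quad\omega\asymp m^{-1/2}\ \text{ and }\ V''\asymp1\text{ on }[-1,1]. \tag{18}$$

Equation (5) can be written as

$$m(s_0-1/s_0)=\sum_{j>p}c_jh_{\tau_j}(c_js_0)-1/s_0-cd. \tag{19}$$

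By Lemma A.1(b), the sum is at most $K\rho$. If $s_0\le2$, the sum is also at least $k\rho$. Indeed, $h_\tau(y)\ge k(1+\tau)$ for $y\in[\underline c/2,2\bar c]$, by Lemma A.1(b) for large $\tau$ and by positivity and compactness otherwise. In that case $1/s_0+cd\le K$ as well. Since $s_0-1/s_0=(s_0-1)(1+1/s_0)$ and $1\le1+1/s_0\le3$, we obtain

$$k\min\{1,\rho/m\}-K/m\ \le\ s_0-1\ \le\ K\rho/m. \tag{20}$$

We take $k\le1$ here, so that the lower bound also holds when $s_0>2$.

**Lemma C.1** *Suppose that $0\le\tau_p\le y_0$, that $b_0(1+d)\le C_0$, and that $1/C_0\le V''\le C_0$ on $[-1,1]$. Then there are an absolute constant $K_0$ and a constant $k>0$ depending only on $C_0$ with the following properties.*

*(a) $\|f-g_B\|_1\ge kb_0(1+d)$ for every Borel set $B$ of positive measure.*

*(b) If $-V'''\ge\Gamma\ge K_0m^{-3/2}$ on $[-1,1]$, then $\|f-g_{a,b}\|_1\ge kb_0(1+d)\min\{1,\Gamma\}$ for all $a>0$ and $b\ge0$.*

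**Proof:** By (3),

$$G(x):=S(y_0)\Lambda(y_0+b_0x)=Z^{-1}\int_{-\infty}^x\exp\{b_0d\,z-V(z)\}\,dz\qquad(|x|\le1).$$

The assumptions, convexity of $V$ and (14) give $Z\asymp1$. Hence $G'\asymp1$ on $[-1,1]$. For $u=y_0+b_0x$ with $|x|\le1$, Lemma A.2 gives

$$\frac{\phi(u-\tau_p)}{S(y_0)}=\frac{\phi(d+b_0x)}{S(y_0)}\ge k(1+d). \tag{21}$$

(a) The ratio $g_B/\phi_{n,p}$ takes at most two values, namely a positive constant and zero. By (21), there is thus a constant $\gamma$ such that

$$\|f-g_B\|_1\ge kb_0(1+d)\int_{-1}^1\min\{G,|G-\gamma|\}\,dx .$$

Apply Lemma A.3 with $r=1$ to $G$, and then to $G-\gamma$ on the resulting subinterval. This bounds the integral below by a constant.

(b) The case $b=0$ is covered by (a). For $b>0$, let $\tilde G(x)$ be $S(y_0)$ times the fraction in (4), evaluated at $u=y_0+b_0x$. By (21),

$$\|f-g_{a,b}\|_1\ge kb_0(1+d)\int_{-1}^1|G-\tilde G|\,dx .$$

The derivative $\tilde G'(x)$ is a positive multiple of $e^{-u^2/(2b^2)}\sinh(au/b^2)$. The function $z^3(\log\sinh)'''(z)=2z^3\cosh z/\sinh^3z$ is bounded on $(0,\infty)$. Also $0<b_0/u\le4m^{-1/2}$ for $|x|\le1$. Hence $|(\log\tilde G')'''|\le\frac12K_0m^{-3/2}$ for an absolute constant $K_0$, whatever $a$ and $b$ are.

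Since $(\log G')'''=-V'''$, the function $D=\log G'-\log\tilde G'$ satisfies $D'''\ge\Gamma/2$. By Lemma A.3, $|D|\ge k\Gamma$ on an interval of length $1/32$. On that interval,

$$|G'-\tilde G'|=G'\,|1-e^{-D}|\ge k\min\{1,\Gamma\}.$$

Applying Lemma A.3 with $r=1$ to $G-\tilde G$ completes the proof. $\square$

**Proof of Theorem 4.1(b):** The upper bound follows from part (a), since $\Psi(\bar c^2\lambda)\le\bar c^2\Psi(\lambda)$. For the lower bound it suffices, by (1), to exhibit a suitable vector $\tau$.

*Case 1: $l\le\sqrt m$.* Take $\tau=0$. By (13), (18) and (20), we have $s_0\asymp1$, $b_0(1+d)\asymp m^{-1/2}$ and $V''\asymp1$ on $[-1,1]$. By (16), $L'''(s)\ge km-Kl\ge km/2$ for $|s-s_0|\le\omega$. Lemma C.1(b) therefore applies with $\Gamma\asymp m^{-1/2}$ and gives the lower bound $k/m$. This suffices, since $e(m,l)\le2/m$.

*Case 2: $l>\sqrt m$.* Let $x_0$ be the largest $x\in[2,\sqrt m]$ with $(l-1)x\phi(x)\ge m$, and let $x_0=2$ if there is none. Put $l'=\min\{l-1,\lfloor m/(x_0\phi(x_0))\rfloor\}$. We claim that

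$$l'x_0\phi(x_0)\le m,\qquad l'x_0^2\phi(x_0)\ge km\min\{\Psi(l/m),\sqrt m\}. \tag{22}$$

The first inequality is immediate. For the second, suppose first that there is no such $x$. Then $l'=l-1$, and the left side is at least $kl\ge km\Psi(l/m)$. Otherwise the left side is at least $mx_0/2$. In that case either $x_0=\sqrt m$, or $(l-1)x_0\phi(x_0)=m$, which implies $\log(1+l/m)\le Kx_0^2$. This proves (22).

For a large number $\bar s\ge2$, which may depend on $m$ and $l$, set

$$\tau_p=c\bar s-\sqrt m,\qquad\tau_j=c_j\bar s-x_0\quad(p<j\le p+l'),\qquad\tau_j=0\quad(p+l'<j<P).$$

Take $\bar s$ so large that the following three conditions hold. This is possible by Lemma A.1.

- All these numbers are non-negative.
- On $[\bar s-1,\bar s+1]$, the indices $p+l'<j<P$ together contribute at most 1 to $\kappa$ and a non-negative amount to $L'''$.
- $L'(\bar s)<0$ when $\tau_P=0$.

By Lemma A.1(b), $L'(\bar s)\to\infty$ as $\tau_P\to\infty$. By continuity we can choose $\tau_P>0$ with $L'(\bar s)=c\sqrt m$. Then $s_0=\bar s$ and $d=\sqrt m$.

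Let $|s-s_0|\le m^{-1/2}$ and $p<j\le p+l'$. Then $x_j=c_js-\tau_j$ differs from $x_0$ by at most $\bar c/\sqrt m\le1/2$. As $2\le x_0\le\sqrt m$, it follows that $\phi(x_j)\asymp\phi(x_0)$ and $x_j^2-1\asymp x_0^2$. We use Lemma A.1(a) for these indices and Lemma A.1(b) for $j=P$. Then (16) and (22) give

$$m\le\kappa(s)\le Km,\qquad L'''(s)\ge km\min\{\Psi(l/m),\sqrt m\}-K .$$

Since $\Psi(l/m)\ge km^{-1/2}$, the subtracted constant can be absorbed for $m\ge m_0$. Hence $b_0(1+d)\asymp1$, and on $[-1,1]$ we have $V''\asymp1$ and $-V'''\ge\Gamma$, where

$$\Gamma\asymp\min\{1,m^{-1/2}\Psi(l/m)\}\asymp e(m,l)\ge1/m .$$

In particular $\Gamma\ge K_0m^{-3/2}$ for $m\ge m_0$, and Lemma C.1(b) gives the result. $\square$

**Proof of Theorem 4.4:** Under $f^*$ the density of $u(t)$ is $q_c$. By (15), Lemma A.2 with $y'=c$, Lemma B.1 and (20),

$$\|f-f^*\|_1\le K\int|s_0+\omega x-1|\,\nu(x)\,dx\le K\big(m^{-1/2}+\rho/m\big).$$

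For the lower bound let $\tau_p=0$. For $y>0$ put

$$\chi(y)=\int_{|u|\ge2c}q_y(u)\,du=\frac{S(2c)}{S(\min\{y,2c\})}.$$

This function is non-decreasing and $K$-Lipschitz, and $\chi'\ge k$ on $(0,2c)$. Lemma B.1 and (20) give

$$\|f-f^*\|_1\ge\int\chi(y_0+b_0x)\,\nu(x)\,dx-\chi(c)\ge k\min\{1,\rho/m\}-Km^{-1/2}. \tag{23}$$

This suffices if $\rho>m$. If $\rho\le m$, then $l\le m$ and $s_0\asymp1$. By (18), Lemma C.1(a) applies and gives $\|f-f^*\|_1\ge km^{-1/2}$. A suitable convex combination of this inequality and (23) gives the claim. $\square$

**Proof of Corollary 4.5:** Constants may now also depend on $P$ and on the sequence of designs. Let $C_{22}$ be the lower right $l\times l$ block of $C$. Then $C_{22}'C_{22}/n$ is a Schur complement in $X'X/n$, so it has a non-singular limit. By (1),

$$\rho\asymp1+\sqrt n\,\|\theta[\neg p]\|/\sigma .$$

Thus (10) follows from Theorem 4.4. Relation (12) follows from Theorem 4.1(a) and from Case 1 in the proof of Theorem 4.1(b), which uses $\theta=0$.

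For the upper bound in (11), note that $g_{y_0,0}$ is of the form $g_B$. Lemmata A.2 and B.1 together with (20) give

$$\|f-g_{y_0,0}\|_1\le K(1+d)m^{-1/2}\le K(1+\rho/m)m^{-1/2}\le K(n^{-1/2}+r/n).$$

For the lower bound we may assume $r\le n$, because the sets $\Theta(r)$ increase with $r$. Take $\|\theta[\neg p]\|=r\sigma$ and $\tau_p=0$. Since $l$ is fixed, Lemma A.1(b) and (19) give $ms_0\ge k\rho-Ks_0$. With (13) and (20), this shows $s_0\asymp1+\rho/m$. By (18), $b_0(1+d)\asymp n^{-1/2}+r/n$, which is bounded. Lemma C.1(a) completes the proof. $\square$

**Proof of Proposition 4.3:** Fix $n$, let $\tau_j=0$ for $j<P$, and let $\tau_P\to\infty$. The conditional density of $W$ is proportional to $e^{L(s)}S(cs)$. For fixed $z>0$, comparing its integrals over $(0,z]$ and $[z+1,z+2]$ gives

$$\Pr(W\le z\mid\hat p=p)\le K_z\,\frac{\Delta(\tau_P,c_Pz)}{\Delta(\tau_P,c_P(z+1))},$$

where $K_z$ does not depend on $\tau_P$. The logarithm of the fraction is $-\int_{c_Pz}^{c_P(z+1)}h_{\tau_P}(y)\,dy$, which tends to $-\infty$ by Lemma A.1(b).

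On $\{\hat p=p\}$ we have $|T_p^*|\ge cW$. Hence $|u(t)|\to\infty$ in probability under $f$. Under $f^*$ the density of $u(t)$ is $q_c$, which does not depend on $\tau_P$. Therefore $\|f-f^*\|_1\to2$. $\square$

**Proof of Proposition 4.6:** By Theorem 4.1(a) we may replace $f$ by $f^\dagger$. Note that $b_0\le\bar c/\sqrt m\to0$.

(a) Here $a_0-y_0=b_0^2d\to0$. The density of $T_p^*-\tau_p$ is proportional to

$$\phi(z)\Big[\Phi\Big(\frac{z+\tau_p-a_0}{b_0}\Big)+\Phi\Big(\frac{-z-\tau_p-a_0}{b_0}\Big)\Big].$$

The bracket converges almost everywhere to the indicator of the complement of $(D_-,D_+)$. Dominated convergence gives the claim.

(b) Let $U=T_p^*+b_0\zeta$ and $\varsigma^2=1+b_0^2$. Then $U\sim N(\tau_p,\varsigma^2)$ and

$$T_p^*=\frac{U+b_0^2\tau_p}{\varsigma^2}+\frac{b_0}{\varsigma}\,\zeta', \tag{24}$$

where $\zeta'$ is standard normal and independent of $U$. We condition on $|U|\ge a_0$. By (6), $a_0-\tau_p=\varsigma^2d$ and $(a_0+b_0^2\tau_p)/\varsigma^2=y_0$. Also $a_0/y_0\to1$ and $y_0\to\infty$, so $\gamma<\infty$ implies $\tau_p\to0$. The Mills ratio asymptotics give

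$$\frac{\Pr(U\le-a_0)}{\Pr(U\ge a_0)}\sim\frac{a_0-\tau_p}{a_0+\tau_p}\,e^{-2a_0\tau_p/\varsigma^2}\to e^{-2\gamma}.$$

They also show that $d\,(U-a_0)$, given $U\ge a_0$, converges in distribution to $\mathcal E$. On this event, (24) reads $T_p^*-y_0=(U-a_0)/\varsigma^2+b_0\zeta'/\varsigma$. So $T_p^*$ is positive with probability tending to one and has the stated limit after standardization.

The event $U\le-a_0$ matters only if $\gamma<\infty$. Then $(a_0+\tau_p)/d\to1$, and the same argument applies to $-T_p^*$. The additional shift $2b_0^2\tau_p/\varsigma^2$ is $o(b_0)$ and does not affect the limit. The limit is the same for both signs, which gives the asserted independence. $\square$

## References

BACH, F. (2010): "Self-concordant analysis for logistic regression," *Electron. J. Statist.*, **4**, 384–414.

DEHAENE, G. P. (2019): "A deterministic and computable Bernstein-von Mises theorem," arXiv:1904.02505.

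KATSEVICH, A. (2023): "The Laplace approximation accuracy in high dimensions: a refined analysis and new skew correction," arXiv:2306.07262.

LEEB, H. (2005): "The distribution of a linear predictor after model selection: conditional finite-sample distributions and asymptotic approximations," *J. Statist. Plann. Inference*, **134**, 64–89.

LEEB, H. (2006): "The distribution of a linear predictor after model selection: unconditional finite-sample distributions and asymptotic approximations," *IMS Lecture Notes–Monograph Series*, **49**, 291–311.

LEEB, H., AND B. M. PÖTSCHER (2000): "The finite-sample distribution of post-model-selection estimators, and uniform versus non-uniform approximations," working paper, March 2000. Journal version: *Econometric Theory*, **19** (2003), 100–142.

LEEB, H., AND B. M. PÖTSCHER (2006): "Can one estimate the conditional distribution of post-model-selection estimators?," *Ann. Statist.*, **34**, 2554–2591.

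MARKOVIC, J., J. TAYLOR, AND J. TAYLOR (2019): "Inference after black box selection," arXiv:1901.09973.

PÖTSCHER, B. M. (1991): "Effects of model selection on inference," *Econometric Theory*, **7**, 163–185.

PÖTSCHER, B. M., AND U. SCHNEIDER (2011): "Distributional results for thresholding estimators in high-dimensional Gaussian regression models," *Electron. J. Statist.*, **5**, 1876–1934.

PRÉKOPA, A. (1973): "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, **34**, 335–343.

SEN, P. K. (1979): "Asymptotic properties of maximum likelihood estimators based on conditional specification," *Ann. Statist.*, **7**, 1019–1033.

SPOKOINY, V. (2022): "Dimension free non-asymptotic bounds on the accuracy of high dimensional Laplace approximation," arXiv:2204.11038.

TIAN, X., AND J. TAYLOR (2018): "Selective inference with a randomized response," *Ann. Statist.*, **46**, 679–710.
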